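\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}

\title{Deterministic Distributed Computation of Generalized MIS\\ in Linear Hypergraphs of Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a hypergraph with an integer threshold $t_e$ on each hyperedge $e$, a \emph{generalized maximal independent set (GMIS)} is a maximal set of nodes that contains at most $t_e$ nodes of every $e$. The case $t_e=|e|-1$ is the classical hypergraph MIS. Kuhn and Zheng gave randomized poly-logarithmic CONGEST algorithms for MIS in linear hypergraphs and for GMIS in linear hypergraphs of constant dimension. They left GMIS in larger dimension open.

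We show that neither the bound on the dimension nor the randomness is needed. In the server-client CONGEST model, a GMIS of any $n$-node linear hypergraph, with arbitrary thresholds, can be computed deterministically in $O(\log^9 n)$ rounds. The algorithm uses quasi-polynomial local computation.

We also give a randomized algorithm for the same problem that takes $O(\log n\cdot\log^2\Delta)$ rounds, where $\Delta\geq 2$ is a known upper bound on the number of hyperedges containing a node. This is $O(\log^3 n)$ for all linear hypergraphs and $O(\log n)$ for those of bounded degree.
\end{abstract}

\section{Introduction}

A \emph{hypergraph} $\mathcal{H}=(\mathcal{V},\mathcal{E})$ consists of $n$ nodes and a family of node sets called \emph{hyperedges}. Its \emph{dimension} is the size of the largest hyperedge, and it is \emph{linear} if no two hyperedges have two nodes in common. A \emph{maximal independent set (MIS)} is a maximal set of nodes that contains no hyperedge. Kuhn and Zheng~\cite{kuhn18} introduced the \emph{generalized MIS (GMIS)} problem, in which each hyperedge $e$ admits at most $t_e$ of its nodes. One may think of the hyperedges as resources of limited capacity, and of the nodes as requests that need several resources at once.

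With unbounded messages, network decomposition solves GMIS in $O(\log^2 n)$ randomized rounds~\cite{kuhn18}. The CONGEST model, in which messages have $O(\log n)$ bits, does not allow a cluster to gather its part of the input. In this model, Kuhn and Zheng obtained poly-logarithmic algorithms for two special cases: MIS in linear hypergraphs, and GMIS in linear hypergraphs of constant dimension. Both algorithms are randomized, and both have a main loop with $\Theta(\log^{18}n)$ iterations. Their paper ends by asking how to compute a GMIS in linear hypergraphs of super-constant dimension.

This case does not reduce to MIS in the obvious way. Replacing $e$ by all its subsets of size $t_e+1$ destroys linearity and may create exponentially many hyperedges. In this paper, we answer the question with two algorithms. Both work in the server-client CONGEST model of~\cite{kuhn18}, for all linear hypergraphs and all thresholds.

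\bigskip\noindent{\bf A Randomized Algorithm.} Let $\Delta\geq2$ be a known upper bound on the node degrees. Theorem~\ref{thm-rand} shows that a GMIS of a linear hypergraph can be computed in $O(\log n\cdot\log^2\Delta)$ rounds, with high probability. Taking $\Delta=n$ gives $O(\log^3 n)$ rounds. When $\log\Delta=o(\sqrt{\log n})$, the bound is smaller than the $O(\log^2 n)$ bound for unbounded messages. The algorithm uses no network decomposition.

When thresholds are large, an iteration may consume much capacity and still decide very few nodes. We therefore measure progress by a potential that puts a price on the remaining capacity of each hyperedge. The prices determine a fractional solution $x$. We then choose marking probabilities so that each node $v$ either joins with probability $\Omega(x_v/k)$ or is ruled out with probability $\Omega(1/k)$, where $k\log k=O(\log\Delta)$. Both events lower the potential.

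\bigskip\noindent{\bf A Deterministic Algorithm.} Our main result, Theorem~\ref{thm-det}, states that a GMIS of a linear hypergraph can be computed deterministically in $O(\log^9 n)$ rounds. This strengthens both CONGEST theorems of~\cite{kuhn18}. The local computation takes $n^{O(\log n)}$ time, which the model permits.

The progress of one iteration is bounded from below by a multilinear polynomial in the marks. The usual way to derandomize such a step is to fix a short seed by conditional expectations, but here bandwidth is an obstacle. The polynomial contains products of two factors that belong to different hyperedges. Once part of the seed is fixed, these factors are correlated. The node at which the two hyperedges meet cannot evaluate the product, since it cannot afford to learn their members.

We get around this by rounding the probabilities in stages. In a given stage, a factor that depends on few coins can be sent across a link in full. A factor that depends on many coins is concentrated, so its hyperedge sends just its current value and itself checks that the value hardly grows. After this exchange, every term can be evaluated by a single processor.

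\section{Related Work}

In simple graphs, an MIS can be found in $O(\log n)$ randomized rounds~\cite{alon86,luby86}. A deterministic poly-logarithmic CONGEST algorithm follows from the derandomization of Censor-Hillel, Parter, and Schwartzman~\cite{censor17} together with the network decomposition of Rozho\v{n} and Ghaffari~\cite{rozhon20}.

For hypergraphs, the closest work is that of Kuhn and Zheng~\cite{kuhn18}, which builds on a parallel algorithm of \L{}uczak and Szyma\'nska~\cite{luczak97}. We take from these papers the idea of marking nodes at a rate at which hyperedges just begin to fill up, and of using linearity to show that the marked nodes of such a hyperedge usually survive. We do not use their equitable subhypergraphs. For MIS in general hypergraphs of dimension $d$, Kutten et al.~\cite{kutten14} gave a randomized CONGEST algorithm with $O(\log^{(d+4)!+4}n)$ rounds, and Harris~\cite{harris18} reduced the exponent to $2^{d+3}+O(1)$. These bounds are poly-logarithmic only for constant $d$.

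In the LOCAL model, where messages are unbounded, the decomposition of Ghaffari and Grunau~\cite{ghaffari24} yields a deterministic $\tilde O(\log^2 n)$-round GMIS algorithm. Balliu et al.~\cite{balliu23} and Adamson et al.~\cite{adamson24} gave deterministic LOCAL algorithms for MIS and for uniform thresholds, respectively, whose running times grow at least linearly with $\Delta$. Exchanging nodes and hyperedges turns GMIS into maximal $b$-matching in hypergraphs. Koufogiannakis and Young~\cite{koufogiannakis11} studied distributed approximation of such packing problems, and Bakhshan et al.~\cite{bakhshan26} studied a parallel version of the greedy algorithm.

Several of our tools have known origins. The potential is the dual objective of network utility maximization~\cite{kelly98,low99} with a square-root utility. Raising values until a constraint freezes them is a standard way to compute fractional matchings. Rounding by repeated doubling appears in~\cite{fischer17,deurer19,faour23}. Maus, Peltonen, and Uitto~\cite{maus23} used derandomized sparsification to make distant information fit through a link, and obtained deterministic ruling sets in power graphs. Our treatment of factors with few coins is in the same spirit.

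\section{Model and Problem}

Let $\mathcal{H}=(\mathcal{V},\mathcal{E})$ be a linear hypergraph with $n\geq2$ nodes and integer thresholds $1\leq t_e\leq|e|-1$. A set $\I\subseteq\mathcal{V}$ is a \emph{generalized independent set} if every \emph{residual threshold} $r_e=t_e-|e\cap\I|$ is nonnegative. A node outside $\I$ is \emph{blocked} if it lies in a hyperedge with $r_e=0$. A generalized independent set is a GMIS exactly when all nodes outside it are blocked. Since each pair of nodes lies in at most one hyperedge, $\sum_e t_e\leq\binom n2$, and each node lies in fewer than $n$ hyperedges.

We use the \emph{server-client} model~\cite{kutten14,kuhn18}. The network has a \emph{server} for each node and a \emph{client} for each hyperedge, and the client of $e$ is linked to the servers of its nodes. In each synchronous round, a link carries $O(\log n)$ bits in each direction. Local computation is not restricted. Each client knows its threshold. Servers have unique $O(\log n)$-bit identifiers, and by linearity a client is identified by its two smallest server identifiers. All processors know $n$ and a number $2\leq\Delta\leq n$ such that no node lies in more than $\Delta$ hyperedges. The choice $\Delta=n$ is always valid. \emph{With high probability (w.h.p.)} means with probability at least $1-n^{-c}$, for an arbitrary fixed $c\geq1$. Logarithms are to base two.

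For a nonnegative vector $y$ and a node set $W$, we write
\[
y(W)=\sum_{v\in W}y_v,\qquad y^W=\prod_{v\in W}y_v,\qquad \sigma_j(y;W)=\sum_{X\subseteq W,\ |X|=j}y^X .
\]
In particular $\sigma_0=1$. We use two elementary properties of these polynomials.

\begin{fact}\label{fact-sigma}
We have $\sigma_j(y;W)\leq y(W)^j/j!$. Moreover, for every set $Q$,
\[
\sigma_j(y;W)=\sum_{i=0}^{j}\sigma_i(y;W\cap Q)\cdot\sigma_{j-i}(y;W\setminus Q).
\]
\end{fact}

\section{Decomposing Hypergraphs}

Both algorithms solve the following \emph{extension problem}. We are given a generalized independent set $\I$ and a set $U_0\subseteq\mathcal{V}\setminus\I$. We must add nodes of $U_0$ to $\I$, respecting all thresholds, until every node of $U_0$ is in $\I$ or blocked. The randomized algorithm does this once, with $\I=\emptyset$ and $U_0=\mathcal{V}$. The deterministic algorithm needs to add up values over $U_0$, so we apply it to the clusters of a network decomposition.

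\begin{lemma}[Theorem A.1 of~\cite{maus23}, for the square of a graph]\label{lemma-nd}
There is a deterministic CONGEST algorithm that, in $\tilde O(\log^3 n')$ rounds, partitions an $n'$-vertex network into clusters and colors them with $O(\log n'\log\log n')$ colors, such that: (a) distinct clusters of the same color are at distance greater than two; (b) each cluster is contained in a tree of radius $O(\log n')$ in the network; and (c) each link belongs to at most one tree of each color.
\end{lemma}

The next lemma is the deterministic counterpart of the decomposition lemmas in~\cite{kutten14,kuhn18}.

\begin{lemma}\label{lemma-decomp}
Suppose a deterministic algorithm solves the extension problem in $T_0$ rounds, using only the links at servers of $U_0$ and a given tree of depth $O(\log n)$ that contains these servers. Then a GMIS can be computed deterministically in $O(T_0\log n\log\log n)+\tilde O(\log^3 n)$ rounds.
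\end{lemma}

\begin{proof}
Apply Lemma~\ref{lemma-nd} to the server-client network, which has at most $n^2$ vertices. Start with $\I=\emptyset$ and go through the colors in order. For all clusters of the current color in parallel, solve the extension problem with $U_0$ the set of servers in the cluster. By (a), no hyperedge meets two of these sets, so the executions do not affect each other. By (a) and (c), each link is used by at most two of them. Blocked nodes stay blocked, so in the end every node is in $\I$ or blocked.
\end{proof}

\section{Computing a GMIS in Linear Hypergraphs}\label{sec-rand}

\subsection{The Algorithm}

We give each node $v$ an extra hyperedge $\{v\}$ with threshold one, simulated by its server. This does not change the problem or affect linearity. Every node now lies in at most $D=\Delta+1$ hyperedges. Hyperedges disjoint from $U_0$ are ignored. Let $k\geq2$ be the smallest integer with $k^{k-1}\geq128D$, and put
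\[
\theta=\frac1{32k},\qquad \gamma=\frac1{2000k},\qquad \eta=k^{-k},\qquad L=\log\frac1\eta=k\log k .
\]
Then $L=O(\log\Delta)$ and
\begin{equation}\label{eq-eta}
D\eta\leq\theta/4 .
\end{equation}

The algorithm maintains the set $U$ of nodes of $U_0$ that are neither in $\I$ nor blocked. Thus $r_e\geq1$ for every hyperedge $e$ that meets $U$, and only these hyperedges take part in an iteration. Every hyperedge has an integer \emph{price} $\lambda_e$, initially one. The \emph{weight} of a node is $w_v=\sum_{e\ni v}\lambda_e$. A parameter $\beta$ starts at one and is multiplied by $1+\gamma$ after each iteration. The number of iterations is the smallest $T$ with $(1+\gamma)^T\geq n^{2c+6}$, so $T=O(k\log n)$. Each iteration has three parts, summarized in Figure~\ref{fig-alg}.

\medskip\noindent\textsc{Part I: Adjust the prices.} For $z\geq0$, define
\[
d_e(z)=\sum_{v\in e\cap U}\frac{\beta}{(w_v+z)^2}.
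\]
Each hyperedge finds the largest positive integer $m_e$ with $d_e(Dm_e)\geq r_e$, and takes $m_e=0$ if there is none. All hyperedges simultaneously add $m_e$ to their prices. Then come $\lceil\log(D+1)\rceil$ steps, in each of which every hyperedge with $d_e(0)>2r_e$ doubles its price. Weights are recomputed after every step. Finally, for $v\in U$, let $x_v$ be the largest number of the form $2^i$, $i\in\mathbb{Z}$, that is at most $\beta/(2w_v^2)$. Hence
\begin{equation}\label{eq-wx}
\frac{\beta}{4w_v}\leq w_vx_v\leq\frac{\beta}{w_v}.
\end{equation}
Lemma~\ref{lemma-prices} will show that $x(e\cap U)\leq r_e$ for all $e$. In particular, $x_v\leq1$.

\medskip\noindent\textsc{Part II: Choose the marking probabilities.} Each client divides $e\cap U$ into \emph{blocks}, and gives each block $b$ a \emph{quota} $\tau_b$.
\begin{itemize}
\item If $r_e\leq k$, then $e\cap U$ is one block with quota $r_e$. We call this block \emph{exact}.
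\item If $r_e>k$, there are $g=\lfloor r_e/k\rfloor$ blocks, each with quota $k$. The nodes are assigned one at a time to a block of currently smallest $x$-value. Each block ends with $x(b)\leq r_e/g+1\leq3k$.
\end{itemize}
So $1\leq\tau_b\leq k$ and $x(b)\leq3\tau_b$ for all blocks, and $x(b)\leq k$ for exact blocks. A node lies in at most $D$ blocks, and two blocks share at most one node. Blocks of different hyperedges count as different, even if they consist of the same single node. For $v\in b$, define
\[
S_{b,v}(y)=\sigma_{\tau_b}(y;b\setminus\{v\}).
\]

Let $J=O(L\log k)$ be the smallest integer with $(1+1/L)^J\geq k$, and put $a_j=k^{-(1+1/L)^{J-j}}$ for $0\leq j\leq J$. This sequence increases, and
\[
\eta^2\leq a_0\leq\eta,\qquad a_{j-1}=a_j^{1+1/L},\qquad a_J=1/k .
\]
At the start of Part II no node is \emph{frozen}. In step $j=0,\dots,J$, each node $v\in U$ that is not yet frozen takes the rate $a_jx_v/9$, and frozen nodes keep their rates. Call the resulting vector $y^{(j)}$. Each block $b$ reports to each $v\in b$ the value $S_{b,v}(y^{(j)})$, rounded down to a multiple of $\eta$. A node freezes if its reports in this step add up to at least $\theta$, and then informs its clients.

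Let $h(v)$ be the step in which $v$ freezes, with $h(v)=J$ if it never does. We order $U$ by increasing $h(v)$, break ties by identifiers, and denote this order by $\prec$. The \emph{marking probability} $p_v$ is $y^{(J)}_v$ rounded down to a multiple of $2^{-s}$. Here $s=O(\log n)$ is fixed so that always $p_v\geq(1-\frac1{2k})y_v^{(J)}$; Lemma~\ref{lemma-size} shows that this is possible.

\medskip\noindent\textsc{Part III: Extend the solution.} Each $v\in U$ is marked independently with probability $p_v$. A block $b$ \emph{approves} its first $\tau_b$ marked nodes in the order $\prec$, or all of them if there are fewer. A marked node joins $\I$ if all its blocks approve it. The quotas within $e$ add up to at most $r_e$, so no threshold is violated, whichever nodes are marked.

\begin{figure}[t]
\hrule\vspace{1ex}
\begin{small}
\begin{algorithmic}[1]
\State $U\gets$ the nodes of $U_0$ that are not blocked; $\beta\gets1$; $\lambda_e\gets1$ for all $e$
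\For{$T$ iterations}
\Statex \hspace{3ex}$\blacktriangleright$ \textsc{Part I}: Adjust the prices
\State Every hyperedge $e$ that meets $U$ adds $m_e$ to $\lambda_e$
\For{$\lceil\log(D+1)\rceil$ steps}
\State Every hyperedge with $d_e(0)>2r_e$ doubles $\lambda_e$
\EndFor
\Statex \hspace{3ex}$\blacktriangleright$ \textsc{Part II}: Choose the marking probabilities
\State Compute $x$, form the blocks, and unfreeze all nodes
\For{$j\gets0$ to $J$}
\State Every node $v\in U$ that is not frozen takes the rate $a_jx_v/9$
\State Every such node whose reports add up to at least $\theta$ freezes
\EndFor
\Statex \hspace{3ex}$\blacktriangleright$ \textsc{Part III}: Extend the solution
\State Mark each $v\in U$ independently with probability $p_v$
\State Add to $\I$ the marked nodes that all their blocks approve
\State Update all $r_e$, and remove from $U$ the nodes that joined $\I$ or are blocked
\State $\beta\gets(1+\gamma)\beta$
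\EndFor
\end{algorithmic}
\end{small}
\vspace{1ex}\hrule
\caption{\textbf{The randomized algorithm for the extension problem.}}\label{fig-alg}
\end{figure}

\subsection{The Analysis}

We track the potential
\[
\Psi=\sum_e\lambda_er_e+B,\qquad\text{where}\quad B=\sum_{v\in U}\frac{\beta}{w_v}.
\]
Initially $\Psi\leq\binom n2+2n\leq3n^2$. If $v\in U$, then $r_e\geq1$ for all $e\ni v$, and so
\begin{equation}\label{eq-lower}
\Psi\geq w_v+\beta/w_v\geq2\sqrt\beta .
\end{equation}
It therefore suffices to keep $\Psi$ from growing while $\beta$ grows. We begin with Part I.

\begin{lemma}\label{lemma-prices}
No step of Part I increases $\Psi$. At the end of Part I, $x(e\cap U)\leq r_e$ for every $e$.
\end{lemma}

\begin{proof}
The first step raises $\sum_e\lambda_er_e$ by $\sum_em_er_e$. Fix $v\in U$, with weight $w_v$ before this step. The function $\phi(z)=1/w_v-1/(w_v+z)$ is concave and $\phi(0)=0$. As $v$ lies in at most $D$ hyperedges,
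\[
\phi\Big(\sum_{e\ni v}m_e\Big)\geq\frac1D\sum_{e\ni v}\phi(Dm_e)=\sum_{e\ni v}\frac{m_e}{w_v(w_v+Dm_e)}\geq\sum_{e\ni v}\frac{m_e}{(w_v+Dm_e)^2}.
\]
Summing over $v$ shows that $B$ falls by at least $\sum_em_ed_e(Dm_e)\geq\sum_em_er_e$.

In a doubling step, the weight of $v$ grows by some $z_v\leq w_v$, so $\beta/w_v$ falls by at least $\beta z_v/(2w_v^2)$. Thus $B$ falls by at least $\sum\lambda_ed_e(0)/2\geq\sum\lambda_er_e$, where both sums range over the doubling hyperedges. The last sum is the increase of the first term of $\Psi$.

Now suppose that $d_e(0)>2r_e$ at the end. Weights only grow, so $e$ doubled its price in every doubling step. Its price after the first step was at least $m_e+1$. Hence every weight in $e$ has grown by at least $D(m_e+1)$ since the start of Part I. The maximality of $m_e$ then gives $d_e(0)<r_e$ at the end, a contradiction. So $x(e\cap U)\leq d_e(0)/2\leq r_e$.
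\end{proof}

\begin{lemma}\label{lemma-size}
Whichever nodes are marked, $w_v\leq3n^2\beta=n^{O(1)}$ holds for all $v\in U$ at all times. A suitable $s=O(\log n)$ exists, and an iteration takes $O(L\log k)$ CONGEST rounds.
\end{lemma}

\begin{proof}
Neither Part I nor the extension of $\I$ increases $\Psi$, and multiplying $\beta$ by $1+\gamma$ multiplies $\Psi$ by at most $1+\gamma$. So $\Psi\leq3n^2\beta$ throughout, and~\eqref{eq-lower} bounds $w_v$. It follows that $x_v\geq n^{-O(1)}$ and $y_v^{(J)}\geq\eta^2x_v/9\geq n^{-O(1)}$, which gives the claim about $s$.

Prices and weights fit into one message. A client computes the values $x_v$ from the weights, and it computes the rates and the order $\prec$ from the freezing times. Each report is at most one, by~\eqref{eq-term} below, so it has $O(L)$ bits. The three parts take $O(\log D)$, $O(J)$, and $O(1)$ rounds.
\end{proof}

We turn to Part II. For $u\in b$, define
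\[
R_{b,u}(y)=\sigma_{\tau_b}\big(y;\{v\in b: v\prec u\}\big).
\]
If $y\in\{0,1\}^U$ describes the marks, then $b$ approves a marked node $u$ exactly when $R_{b,u}(y)=0$. The next lemma says that a marked node is rarely refused, while a frozen node has a fair chance of seeing one of its hyperedges fill up.

\begin{lemma}\label{lemma-rates}
The marking probabilities satisfy the following.
\begin{enumerate}
\item[(a)] $p(b)\leq1/9$ for every exact block $b$.
\item[(b)] $\sum_{b\ni u}R_{b,u}(p)\leq3\theta$ for every $u\in U$.
\item[(c)] If $v$ is frozen, then $S_{b,v}(p)$, summed over the exact blocks $b\ni v$, is at least $3\theta/8$.
\item[(d)] If $v$ is not frozen, then $p_v\geq x_v/(12k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (d) follow from $a_J=1/k$. For the others, note that $y^{(j)}(b)\leq a_j\tau_b/3$. Fact~\ref{fact-sigma} and $\tau!\geq(\tau/3)^\tau$ give
\begin{equation}\label{eq-term}
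S_{b,v}(y^{(j)})\leq a_j^{\tau_b}.
\end{equation}

Fix $v\in b$ and write $S_j=S_{b,v}(y^{(j)})$. For $j\geq1$, we have $y^{(j-1)}\geq a_j^{1/L}y^{(j)}$ in every coordinate. Together with~\eqref{eq-term}, this gives
\[
S_{j-1}\geq a_j^{\tau_b/L}S_j\geq S_j^{1+1/L}.
\]
If $S_j\geq\eta=2^{-L}$, the right side is at least $S_j/2$. In all cases, therefore, $S_j\leq2S_{j-1}+\eta$.

Let $\ell_v(j)=\sum_{b\ni v}S_{b,v}(y^{(j)})$. By~\eqref{eq-eta}, we have $\ell_v(0)\leq\theta/4$ and $\ell_v(j)\leq2\ell_v(j-1)+\theta/4$. In particular, no node freezes in step zero. Node $v$ had not frozen by the end of step $h(v)-1$, and rounding the reports loses at most $D\eta\leq\theta/4$. So $\ell_v(h(v)-1)\leq5\theta/4$, and hence $\ell_v(h(v))\leq3\theta$. Every node that precedes $v$ already has its final rate in step $h(v)$. Thus $R_{b,v}(p)\leq S_{b,v}(y^{(h(v))})$ for all $b\ni v$, which proves (b).

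If $v$ is frozen, then $\ell_v(J)\geq\ell_v(h(v))\geq\theta$. A block that is not exact has quota $k$, so by~\eqref{eq-term} it contributes at most $\eta$ to $\ell_v(J)$. The exact blocks therefore contribute at least $3\theta/4$. Passing from $y^{(J)}$ to $p$ retains at least a fraction $(1-\frac1{2k})^k\geq1/2$ of each term. This proves (c).
\end{proof}

For a frozen node $v$, fix an inclusion-minimal family $\F_v$ of exact blocks containing $v$ with $\sum_{b\in\F_v}S_{b,v}(p)\geq3\theta/8$. For all other nodes, put $\F_v=\emptyset$. A \emph{witness} for $v$ is a pair $(b,X)$ with $b\in\F_v$, $X\subseteq b\setminus\{v\}$, and $|X|=\tau_b$. If all of $X$ joins $\I$, then $v$ becomes blocked. To account for refusals and for double counting, define
\[
\Lambda_{v,b,X}(y)=y(b\setminus X)+\sum_{b'\in\F_v\setminus\{b\}}S_{b',v}(y)+\sum_{u\in X}\ \sum_{f\ni u,\ f\neq b}R_{f,u}(y),
\]
where $f$ ranges over blocks. With $(b,X)$ ranging over the witnesses for $v$, put
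\begin{align*}
\Gamma^+(y)&=\sum_{u\in U}w_uy_u+\sum_{v\in U}w_vx_v\sum_{(b,X)}y^X,\\
\Gamma^-(y)&=\sum_{u\in U}w_uy_u\sum_{f\ni u}R_{f,u}(y)+\sum_{v\in U}w_vx_v\sum_{(b,X)}y^X\Lambda_{v,b,X}(y).
\end{align*}
For a marking $y\in\{0,1\}^U$, let $\mathrm{gain}(y)$ be the amount by which Part III lowers $\Psi$, before $\beta$ is updated. From now on, $B$ denotes its value at the end of Part I.

\begin{lemma}\label{lemma-estimator}
The polynomials $\Gamma^+$ and $\Gamma^-$ have the following properties.
\begin{enumerate}
\item[(a)] They are multilinear and have degree at most $2k$.
\item[(b)] $\mathrm{gain}(y)\geq\Gamma^+(y)-\Gamma^-(y)$ for every $y\in\{0,1\}^U$.
\item[(c)] $\Gamma^+(p)\geq5\gamma B$ and $\Gamma^-(p)\leq\Gamma^+(p)/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The polynomial $R_{f,u}$ does not involve $y_u$. In $\Lambda_{v,b,X}$, the sets $b'\setminus\{v\}$ and $f\setminus\{u\}$ are disjoint from $b$, because two blocks share at most one node. So $\Lambda_{v,b,X}$ involves no variable of $X$. The degree bound holds because all quotas are at most $k$.

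(b) A node $u$ that joins $\I$ lowers $\sum_e\lambda_er_e$ by $w_u$. A node $v$ that becomes blocked lowers the second term of $\Psi$ by $\beta/w_v\geq w_vx_v$. The integer $y_u(1-\sum_{f\ni u}R_{f,u}(y))$ is one if $u$ joins, and at most zero otherwise. It remains to show that
\[
\sum_{(b,X)}y^X\big(1-\Lambda_{v,b,X}(y)\big)
\]
is at most one, and is positive only if $v$ becomes blocked. A summand is positive only if all of $X$ is marked and $\Lambda_{v,b,X}(y)=0$, and then it equals one. In that case $X$ is exactly the set of marked nodes of $b$, and no other witness for $v$ is fully marked, so all other summands vanish. Moreover, every node of $X$ is approved by $b$ and by all its other blocks. Thus $X$ joins $\I$. Since $b$ is exact, $v$ becomes blocked.

(c) By Lemma~\ref{lemma-rates}(d), a node $v$ that is not frozen contributes at least $w_vx_v/(12k)$ to the first sum of $\Gamma^+(p)$. A frozen node contributes at least $w_vx_v\cdot3\theta/8=3w_vx_v/(256k)$ to the second. By~\eqref{eq-wx}, $\Gamma^+(p)\geq3B/(1024k)\geq5\gamma B$. Next, Lemma~\ref{lemma-rates}(a),(b) and the minimality of $\F_v$ give
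\[
\Lambda_{v,b,X}(p)\leq\frac19+\frac{3\theta}8+3k\theta<\frac14 .
\]
Also $\sum_{f\ni u}R_{f,u}(p)\leq3\theta<1/4$. Comparing $\Gamma^-$ with $\Gamma^+$ term by term finishes the proof.
\end{proof}

\begin{theorem}\label{thm-rand}
In the server-client CONGEST model, given an upper bound $\Delta\geq2$ on the node degrees, a GMIS of any $n$-node linear hypergraph can be computed in $O(\log n\cdot\log^2\Delta)$ rounds, w.h.p. In particular, $O(\log^3n)$ rounds suffice for every linear hypergraph.
\end{theorem}

\begin{proof}
Run the algorithm with $\I=\emptyset$ and $U_0=\mathcal{V}$. Condition on the state at the start of an iteration. The marks are independent, so Lemma~\ref{lemma-estimator} gives $\E[\mathrm{gain}]\geq\Gamma^+(p)-\Gamma^-(p)\geq\gamma B$. Part I does not increase $\Psi$, and the update of $\beta$ increases it by at most $\gamma B$. Hence $\E[\Psi]\leq3n^2$ after every iteration. At the end $\sqrt\beta\geq n^{c+3}$. By~\eqref{eq-lower} and Markov's inequality, the probability that $U$ is then nonempty is at most $3n^2/(2n^{c+3})\leq n^{-c}$. By Lemma~\ref{lemma-size}, the number of rounds is $O(k\log n\cdot L\log k)=O(L^2\log n)$.
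\end{proof}

\section{Computing a GMIS in Linear Hypergraphs Deterministically}

\subsection{The Algorithm}

We now take $\Delta=n$, so that $k=\Theta(\log n/\log\log n)$. By Lemma~\ref{lemma-decomp}, we may assume that a rooted tree of depth $O(\log n)$ contains the servers of $U_0$. A client reaches this tree through one of its servers in $U_0$.

The only random step in Figure~\ref{fig-alg} is the choice of the marks. We replace it by a procedure that finds a marking with gain at least $\gamma B$. We assume $U\neq\emptyset$, since otherwise there is nothing to do. As a preparation, each exact block $b$ sends the precise value $S_{b,v}(p)$ to each $v\in b$. Each node $v$ chooses $\F_v$ and tells each of its blocks whether it was chosen. This takes $O(k)$ rounds.

\medskip\noindent{\bf Stages.} We start with $y=p$ and perform stages $i=1,\dots,s$. In stage $i$, let $q=2^{i-1-s}$. At the start of the stage, each $y_v$ is a multiple of $2^{-s}$ that is zero or lies in $[q,1]$. The stage produces a vector $y'$ by moving each coordinate in
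\[
Q=\{v\in U: q\leq y_v<2q\}
\]
to $0$ or $2q$, and leaving the others unchanged. This preserves the invariant, and after stage $s$ the vector lies in $\{0,1\}^U$.

The vector $y'$ is determined by a seed. Let $K=\Theta(\log n)$ be a sufficiently large even integer with $K\geq2k$. The seed is a polynomial of degree less than $K$ over a field with $2^{s'}$ elements, where $s'=O(\log n)$ is at least $s$ and at least the identifier length. It has $O(\log^2n)$ bits. Let $\omega_v\in\{0,\dots,2^s-1\}$ consist of the first $s$ bits of the value of this polynomial at the identifier of $v$. For $v\in Q$, we set $y'_v=2q$ if $\omega_v<2^sy_v/(2q)$, and $y'_v=0$ otherwise. The number $2^sy_v/(2q)$ is an integer. So for a uniformly random seed, the coordinates of $y'$ are $K$-wise independent and $\E[y']=y$.

\medskip\noindent{\bf Link polynomials.} Each term of $\Gamma^+$ is known to a single server or client. To see who knows the terms of $\Gamma^-$, define for $u\in b$
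\[
A_{b,u}(y)=\sum_{v\in b\setminus\{u\}}\alpha_{b,v}\cdot\sigma_{\tau_b-1}(y;b\setminus\{u,v\}),
\]
where $\alpha_{b,v}=w_vx_v$ if $b\in\F_v$, and $\alpha_{b,v}=0$ otherwise. Let
\[
\Gamma^0(y)=\sum_{v\in U}w_vx_v\sum_{(b,X)}y^X\cdot y(b\setminus X).
\]
Changing the order of summation gives
\begin{equation}\label{eq-regroup}
\Gamma^-=\Gamma^0+\sum_{u\in U}\Bigg(w_uy_u\sum_{f\ni u}R_{f,u}+w_ux_u\sum_{\substack{b,b'\in\F_u\\ b\neq b'}}S_{b,u}S_{b',u}+y_u\sum_{\substack{b,f\ni u\\ b\neq f}}A_{b,u}R_{f,u}\Bigg),
\end{equation}
where the pairs are ordered. Each term of $\Gamma^0$ is known to the client of its block.

We call $S_{b,u}$, $R_{b,u}$, and $A_{b,u}$ the \emph{link polynomials} of the pair $(b,u)$. The client of $b$ knows them, and the server of $u$ needs them. The \emph{support} $W$ of a link polynomial is $b\setminus\{u\}$ for $S_{b,u}$ and $A_{b,u}$, and it is $\{v\in b:v\prec u\}$ for $R_{b,u}$. Put
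\[
\delta=\frac1{6ks},\qquad N=\frac{16K}{\delta^2}=O(k^2\log^3n).
\]
In the current stage, a link polynomial is \emph{narrow} if $|W\cap Q|\leq N$, and \emph{broad} otherwise. Let $\widetilde\Gamma$ be the polynomial obtained from the right side of~\eqref{eq-regroup} by replacing each broad link polynomial $P$ with the constant $P(y)$. A broad link polynomial \emph{fails} if
\[
P(y')>\exp\Big(\frac1{2s}\Big)\cdot P(y).
\]
Let $\Phi$ be the number of broad link polynomials that fail.

\medskip\noindent{\bf Choosing the seed.} Let $c_i=\exp(1-i/s)$ and $M=3(D+1)n^3\beta$. In stage $i$, the processors consider the function of the seed
\[
Z=\Gamma^+(y')-c_{i-1}\widetilde\Gamma(y')-M\Phi .
\]
They find a seed with $Z\geq\E[Z]$ and replace $y$ by the resulting $y'$. After the last stage, the nodes with $y_v=1$ are marked.

\subsection{The Analysis}

We first show that such a seed can be found with small messages.

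\begin{lemma}\label{lemma-seed}
In each stage, a seed with $Z\geq\E[Z]$ can be found deterministically in $O(k^2\log^3n)$ rounds.
\end{lemma}

\begin{proof}
Each client describes to each of its servers $u\in U$ the three link polynomials of $(b,u)$, where $b$ is its block containing $u$. For a broad polynomial $P$, it sends $P(y)$. For a narrow one with support $W$, it sends:
\begin{itemize}
\item the identifier of $v$ and the numbers $y_v$ and $\alpha_{b,v}$, for each $v\in W\cap Q$; and
\item the numbers $\sigma_j(y;W\setminus Q)$ and $\sum_{v\in W\setminus Q}\alpha_{b,v}\,\sigma_j(y;W\setminus(Q\cup\{v\}))$, for $0\leq j\leq k$.
\end{itemize}
It also sends $\tau_b$. By Fact~\ref{fact-sigma}, these data determine $P(y')$ as a function of the seed. The numbers in the first item have $O(\log n)$ bits. Those in the second item, and the values $P(y)$, are dyadic rationals with $O(k\log n)$ bits. The exchange takes $O(N+k^2)$ rounds.

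Now each of $\Gamma^+(y')$, $\widetilde\Gamma(y')$, and $\Phi$ is a sum in which every summand is known to one processor as a function of the seed. Indeed, server $u$ knows $w_uy'_u$ and its own bracket of~\eqref{eq-regroup} in $\widetilde\Gamma$. The clients know the remaining terms of $\Gamma^+$, the terms of $\Gamma^0$, and the failure indicators.

We fix the seed one bit at a time, as in~\cite{censor17}. For both values of the next bit, each processor computes the conditional expectations of its three contributions by enumerating the remaining bits. These are dyadic rationals with $O(\log^2n)$ bits, so they can be added exactly along the tree in $O(\log^2n)$ rounds. The root announces a value of the bit that does not lower the conditional expectation of $Z$. All bits are fixed after $O(\log^4n)$ rounds, which is $O(k^2\log^3n)$ for our $k$.
\end{proof}

To bound the number of failures, we use the following tail inequality.

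\begin{fact}[Bellare and Rompel~\cite{bellare94}]\label{fact-tail}
Let $K\geq4$ be even, and let $H$ be a sum of $K$-wise independent random variables with values in $[0,1]$. If $\nu=\E[H]$ and $a>0$, then
\[
\mathbb{P}(|H-\nu|\geq a)\leq8\left(\frac{K\nu+K^2}{a^2}\right)^{K/2}.
\]
\end{fact}

\begin{lemma}\label{lemma-fail}
In each stage, $\E[\Phi]\leq24n^2D\cdot2^{-K}$.
\end{lemma}

\begin{proof}
There are at most $3nD$ link polynomials. A broad one is a nonnegative combination of at most $n$ polynomials $\sigma_t(\,\cdot\,;Y)$, where $t\leq k$ and $Y$ is its support with at most one node removed. Hence $|Y\cap Q|\geq N$. It suffices to show that each of these polynomials grows by a factor larger than $\exp(\frac1{2s})$ with probability at most $8\cdot2^{-K}$.

Let $\mu=y(Y\cap Q)\geq Nq$. The number of nodes $v\in Y\cap Q$ with $y'_v=2q$ has mean $\nu=\mu/(2q)\geq N/2\geq K$. By Fact~\ref{fact-tail},
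\[
\mathbb{P}\big(y'(Y\cap Q)>(1+\delta)\mu\big)\leq8\left(\frac{2K}{\delta^2\nu}\right)^{K/2}\leq8\cdot2^{-K}.
\]
Suppose this event does not occur, and let $j\leq k$. Fact~\ref{fact-sigma} gives $j!\,\sigma_j(y';Y\cap Q)\leq((1+\delta)\mu)^j$. On the other hand, $j!\,\sigma_j(y;Y\cap Q)$ is a sum over sequences of $j$ distinct nodes, each of value less than $2q$. Choosing these nodes one after another gives
\[
j!\,\sigma_j(y;Y\cap Q)\geq(\mu-2qk)^j\geq((1-\delta)\mu)^j ,
\]
because $2k\leq\delta N$. Since $(\frac{1+\delta}{1-\delta})^k\leq\exp(3\delta k)=\exp(\frac1{2s})$, we obtain
\[
\sigma_j(y';Y\cap Q)\leq\exp\Big(\frac1{2s}\Big)\cdot\sigma_j(y;Y\cap Q)\qquad\text{for all }j\leq k .
\]
The vectors $y$ and $y'$ agree outside $Q$. By Fact~\ref{fact-sigma}, the same bound holds for $\sigma_t(\,\cdot\,;Y)$.
\end{proof}

\begin{lemma}\label{lemma-round}
The $s$ stages take $O(k^2\log^4n)$ rounds and produce a marking with gain at least $\gamma B$.
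\end{lemma}

\begin{proof}
The time bound follows from Lemma~\ref{lemma-seed}. Write $G=\Gamma^+(p)$ and $\xi=G/(20s)$. Since $U\neq\emptyset$, Lemmas~\ref{lemma-size} and~\ref{lemma-estimator}(c) give $G\geq5\gamma B\geq\gamma/n^2$. Also $M=n^{O(1)}$, and neither bound depends on $K$. By Lemma~\ref{lemma-fail}, we can therefore fix $K=\Theta(\log n)$ in advance so that $M\cdot\E[\Phi]\leq\xi$ in every stage.

We first observe that
\begin{equation}\label{eq-upper}
\Gamma^+(z)-\Gamma^0(z)\leq M\qquad\text{for all }z\in[0,1]^U .
\end{equation}
The left side is multilinear, so it is enough to consider $z\in\{0,1\}^U$. For fixed $v$ and $b\in\F_v$, the sum $\sum_Xz^X(1-z(b\setminus X))$ is then at most one, because a summand is positive only if $X=\{u\in b:z_u=1\}$. As $x_v\leq1$ and $|\F_v|\leq D$, the left side of~\eqref{eq-upper} is at most $(D+1)\sum_{v\in U}w_v$. By Lemma~\ref{lemma-size}, this is at most $M$.

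We now prove by induction that the vector $y$ after $i$ stages satisfies
\begin{equation}\label{eq-induction}
\Gamma^+(y)-c_i\Gamma^-(y)\geq G/4-i\xi .
\end{equation}
For $i=0$, this follows from $c_0<3$ and Lemma~\ref{lemma-estimator}(c). Consider stage $i\geq1$, which turns $y$ into $y'$. Both $\Gamma^+$ and $\widetilde\Gamma$ are multilinear of degree at most $2k\leq K$. Hence $\E[\Gamma^+(y')]=\Gamma^+(y)$ and $\E[\widetilde\Gamma(y')]=\widetilde\Gamma(y)=\Gamma^-(y)$. The chosen seed thus satisfies
\[
Z\geq\Gamma^+(y)-c_{i-1}\Gamma^-(y)-\xi\geq G/4-i\xi\geq G/5>0 .
\]
On the other hand, $c_{i-1}\widetilde\Gamma(y')\geq\Gamma^0(y')$, so~\eqref{eq-upper} gives $Z\leq M-M\Phi$. It follows that $\Phi=0$. Each term of~\eqref{eq-regroup} is nonnegative and contains at most two link polynomials. Since no broad one fails, $\Gamma^-(y')\leq\exp(1/s)\cdot\widetilde\Gamma(y')$. Therefore
\[
\Gamma^+(y')-c_i\Gamma^-(y')\geq\Gamma^+(y')-c_{i-1}\widetilde\Gamma(y')=Z\geq G/4-i\xi ,
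\]
which proves~\eqref{eq-induction}.

After the last stage, $y\in\{0,1\}^U$ and $c_s=1$. By~\eqref{eq-induction} and Lemma~\ref{lemma-estimator}(b),(c), the gain is at least $G/5\geq\gamma B$.
\end{proof}

\begin{theorem}\label{thm-det}
In the server-client CONGEST model, a GMIS of any $n$-node linear hypergraph, of any dimension and with any thresholds, can be computed deterministically in $O(\log^9n)$ rounds.
\end{theorem}

\begin{proof}
Consider the extension problem for one cluster. By Lemma~\ref{lemma-round}, the marks of each iteration lower $\Psi$ by at least $\gamma B$. Part I does not increase $\Psi$, and the update of $\beta$ adds at most $\gamma B$. So $\Psi\leq3n^2$ after every iteration. After $T$ iterations, $2\sqrt\beta>3n^2$, and~\eqref{eq-lower} forces $U=\emptyset$. The extension problem is thus solved in $O(k\log n\cdot k^2\log^4n)=O(k^3\log^5n)$ rounds. By Lemma~\ref{lemma-decomp}, a GMIS is found in $O(k^3\log^6n\log\log n)$ rounds. Since $k=O(\log n/\log\log n)$, this is $O(\log^9n)$.
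\end{proof}

\section{Summary and Discussion}

We have shown that GMIS in linear hypergraphs can be solved in a poly-logarithmic number of CONGEST rounds for all dimensions and thresholds, and that this can be done deterministically.

Two consequences are worth recording. First, exchanging nodes and hyperedges preserves both linearity and the server-client network. So a maximal $b$-matching of a linear hypergraph of known dimension $d\geq2$ can be found in $O(\log n\cdot\log^2d)$ rounds w.h.p., or in $O(\log^9n)$ rounds deterministically, for arbitrary positive integer capacities. Second, in a graph of girth at least five, the edges and the open neighborhoods of size at least two form a linear hypergraph. The graph can simulate its server-client network with constant overhead. With all thresholds equal to one, Theorem~\ref{thm-det} gives a deterministic $O(\log^9n)$-round CONGEST algorithm for an MIS of the square of such a graph.

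Our analysis does not cover hypergraphs that are not linear. Linearity is needed in Lemma~\ref{lemma-estimator}(a). Without it, a witness may itself violate another threshold, and different witnesses for a node may overlap. Extending Theorem~\ref{thm-det} to all hypergraphs would, already for thresholds equal to one, give a deterministic poly-logarithmic CONGEST algorithm for an MIS of the square of an arbitrary graph. Finally, when $\Delta$ is polynomial in $n$, Theorem~\ref{thm-rand} is a logarithmic factor slower than the $O(\log^2n)$ bound in the LOCAL model. We do not know whether this factor can be removed.

\end{document}
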